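\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\ind}{\perp\!\!\!\!\perp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tY}{\tilde{\mathcal{Y}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Conditional Independence Testing with Proxy Variables:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

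\begin{document}
\maketitle

\begin{abstract}
Proxy variables offer a way to test for a causal relationship when a confounder is hidden. \citet{liu2024} proposed such a test based on discretization, and their main theorem gives it a chi-squared null limit under completeness, smoothness and tightness. However, that theorem is false for the procedure they describe, so it cannot be proved at its intended strength. We give a model satisfying all of its hypotheses in which the type I error tends to one, and we show that no test satisfies both their level theorem and their power theorem. In this paper, we prove what remains true by a short argument in the null space of the estimated probability matrix. Under an explicit regularity condition, we obtain necessary and sufficient conditions for the chi-squared limit and for power one, with a fixed or growing number of bins. We also prove both original conclusions, for the original statistic and without smoothness or tightness, when the discretization may be chosen from the underlying distribution.
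\end{abstract}

\section{Introduction}

Deciding whether an association between $X$ and $Y$ is causal is difficult when a common cause or mediator $U$ is not recorded. The relevant null hypothesis is $\mathbb{H}_0:X\ind Y\mid U$, and the data contain only a proxy $W$ of $U$.

For categorical variables, \citet{miao2018} proposed to regress the probabilities of an outcome given $X$ on those of $W$ given $X$, and to reject when the residual is large. \citet{liu2024} carried this over to continuous variables by cutting $W$ into $l$ bins and $X$ into $l+r$ bins. Their main theorem (Thm.~4.15) states that the resulting statistic $T_{n,l}$ converges to $\chi^2_r$ under $\mathbb{H}_0$. A companion theorem (Thm.~4.18) states that the power tends to one when a certain integral equation has no solution.

However, the limit depends on two quantities that their hypotheses do not control. One is the discretization error multiplied by $\sqrt n$. The other is the sampling error of the regressors, which has the same order as that of the response. Either can invalidate the test. \emph{We therefore do not prove the main theorem as a guarantee for their procedure: we disprove it, and prove the statements that can replace it.}

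Our positive results come from one identity, which writes $T_{n,l}$ as a quadratic form in a vector of fixed dimension $r$. Chebyshev's inequality and the central limit theorem in $\mathbb{R}^r$ then give the level and the power together. The argument needs no discretization of $U$, no total variation or tail estimates, and no Marcum functions.

The paper has three results.
\begin{enumerate}[noitemsep,topsep=2pt]
\item Under a regularity condition, we determine exactly when $T_{n,l}\to\chi_r^2$ and when the power tends to one. We do the same for a reweighted statistic that accounts for the estimated regressors (Thm.~\ref{thm.criterion}).
\item We prove both theorems of \citet{liu2024}, under a subset of their hypotheses, in the form ``there exists a discretization for which the conclusion holds'' (Thm.~\ref{thm.exist}).
\item We refute the level theorem for equal-width bins of $W$, and show that no change of bins or statistic makes both theorems hold for one test (Thm.~\ref{thm.counter}).
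\end{enumerate}

\section{Related works}

\textbf{Testing with proxy variables.} Adjustment by proxies goes back to \citet{kuroki2014}. The statistic studied here is due to \citet{miao2018}, and the only earlier proof of its limit after discretization that we know of is that of \citet{liu2024}. \citet{wu2025} point out that discretization can be inefficient and develop different tests, calibrated by the bootstrap. They assume completeness of $U$ given $W$, with further regularity, to make the integral equation solvable under $\mathbb{H}_0$. \textbf{In this paper}, we keep the discretized statistic and find when its claimed limit is correct.

\textbf{Overidentification testing.} The statistic is an overidentification statistic whose instruments are the bins of $X$, and we borrow the main ideas of that literature. The correct weights and the reduction to the $r$ overidentifying directions come from \citet{sargan1958} and \citet{hansen1982}. Noncentral limits under local misspecification appear in \citet{newey1985}, and weighted chi-squared limits under other weights in \citet{jagannathan1996}. Our quantity $1/s$ is a version of the sieve measure of ill-posedness of \citet{blundell2007}. \citet{horowitz2012} and \citet{breunig2015} test nonparametric instrumental equations, and the former shows that solvability cannot be tested with uniform consistency without smoothness restrictions. For fixed $l$, the limit laws behind Thm.~\ref{thm.criterion} are thus classical. \textbf{Here}, we give a direct proof that lets $l$ grow while $r$ stays fixed.

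\section{Preliminary}

This section fixes the setting and records the claims under study.

\textbf{Problem setup.} We observe $n$ independent copies of real variables $(X,Y,W)$. The variable $U$ is hidden, and $X\ind W\mid U$. The laws of $X$ and $W$ have no atoms. For a Borel set $\tY$ we put $V:=\one\{Y\in\tY\}$. The integer $r\ge1$ is fixed, $l\geq2$, and $m:=l+r$.

\textbf{Notations.} A \emph{discretization} is a pair of nonrandom Borel partitions $\{\cX_i\}_{i\le m}$ and $\{\cW_j\}_{j\le l}$ with $p_i:=P(X\in\cX_i)>0$ and $\pi_j:=P(W\in\cW_j)>0$. Let
\[
q_i:=P(V=1\mid X\in\cX_i),\qquad Q_{ji}:=P(W\in\cW_j\mid X\in\cX_i).
\]
The discretization is \emph{admissible} if $Q$ has rank $l$. A \emph{step function} is a function of $w$ that is constant on each $\cW_j$. Hats denote sample versions, and $\hat\E$ is the sample mean. We write $\|\cdot\|$ for Euclidean, operator and $L^2$ norms, $M^+$ for the pseudoinverse, and $z_{1-\alpha}$ for the $(1-\alpha)$-quantile of $\chi_r^2$, where $0<\alpha<1$.

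\textbf{The procedure described by \citet{liu2024}.} Their algorithm cuts $W$ into equal-width bins and looks for bins of $X$ that give $Q$ full rank. Their statistic is the weighted residual sum of squares
\begin{equation}\label{eq.T}
T_{n,l}:=n\min_{\theta\in\mathbb{R}^l}\sum_{i=1}^m\frac{\hat p_i}{\hat v_i}\big(\hat q_i-(\hat Q^\top\theta)_i\big)^2,\qquad \hat v_i:=\hat q_i(1-\hat q_i).
\end{equation}
The test rejects when $T_{n,l}>z_{1-\alpha}$. We set a statistic of this form to $+\infty$ if some $\hat p_i\hat v_i$ vanishes or $\hat Q$ is rank deficient. Their Asm.~4.1, 4.7, 4.11 and 4.16 are, in this order:
\begin{itemize}[noitemsep,topsep=2pt]
\item[(C)] For bounded $g$, $\E[g(U)\mid X]=0$ implies $g(U)=0$, and $\E[g(W)\mid X]=0$ implies $g(W)=0$, almost surely.
\item[(S)] The conditional laws $\cL_{Y|U=u}$ and $\cL_{W|U=u}$ are Lipschitz in $u$ for the total variation (TV) distance.
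\item[(T)] The laws $\cL_{U|X=x}$ are uniformly tight for $x$ in any compact interval.
\item[(N)] The conditional densities exist, and no $H$ satisfies $p(y|x)=\int H(y,w)p(w|x)\,dw$ almost everywhere.
\end{itemize}
Their two theorems make the following claims as $n,l\to\infty$.
\begin{itemize}[noitemsep,topsep=2pt]
\item[] \emph{Level claim.} Under (C), (S), (T) and $\mathbb{H}_0$, $T_{n,l}\to\chi_r^2$ in distribution, so $P(T_{n,l}>z_{1-\alpha})\to\alpha$.
\item[] \emph{Power claim.} Under (C), (S), (T) and (N), $P(T_{n,l}>z_{1-\alpha})\to1$.
\end{itemize}
The statements specify neither the admissible discretization nor the growth of $l$. We make both explicit below. All limits are taken for a fixed distribution.

\section{Methodology}

In Sect.~\ref{sec.comp}, we construct two discretizations from completeness. In Sect.~\ref{sec.error}, we measure the discretization error and reduce the statistic to $r$ dimensions. In Sect.~\ref{sec.test}, we derive the level and power.

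\subsection{Discretization under completeness}\label{sec.comp}

The statistic measures how far $q$ is from $\im(Q^\top)$. Completeness leaves enough freedom to put $q$ inside this space and, under (N), also outside it.

\begin{proposition}\label{prop.bins}
Suppose the condition on $W$ in (C) holds, and fix $l$.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item For every $\tY$, there is an admissible discretization with $p_i=1/m$, $\pi_j\ge1/(2l)$ and $q_i=\E V$ for all $i,j$.
\item If (N) holds, then for every partition $\{\cW_j\}$ with all $\pi_j>0$ there are a half-line $\tY$ and intervals $\{\cX_i\}$ such that the discretization is admissible and $q\notin\im(Q^\top)$.
\end{enumerate}
\end{proposition}

\begin{remark}
The proof is in Appx.~\ref{app.bins}. For (i), we perturb a uniformly random assignment to bins, and remove the randomization with a theorem of \citet{dww1951}. For (ii), we read cut points off linearly independent distribution functions. This idea is from Prop.~4.4 of \citet{liu2024}, but we do not use that proposition.
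\end{remark}

\subsection{Discretization error analysis}\label{sec.error}

Fix an admissible discretization. Define the normalized indicators and their moments by
\[
\phi_i:=\frac{\one\{X\in\cX_i\}}{\sqrt{p_i}},\qquad \psi_j:=\frac{\one\{W\in\cW_j\}}{\sqrt{\pi_j}},\qquad A:=\E[\phi\psi^\top],\qquad a:=\E[\phi V].
\]
Since $A_{ij}=\sqrt{p_i/\pi_j}\,Q_{ji}$, the smallest singular value $s$ of $A$ is positive. By Cauchy--Schwarz, $s\le1$. The population least-squares fit and its residuals are
\[
\beta:=A^+a,\qquad h(W):=\beta^\top\psi,\qquad e:=V-h(W),\qquad b:=\E[\phi e]=a-A\beta .
\]
We call $d:=\|b\|$ the \emph{discretization error}. It vanishes exactly when $q\in\im(Q^\top)$, because
\begin{equation}\label{eq.d}
d^2=\min_{k\text{ step}}\ \sum_i p_i\,\E[V-k(W)\mid X\in\cX_i]^2 .
\end{equation}
The vector $b$ lies in $\ker(A^\top)$. Let the columns of the $m\times r$ matrix $B$ be an orthonormal basis of this space, and define two $r\times r$ matrices:
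\[
G_V:=B^\top\diag\{\Var(V\mid X\in\cX_i)\}B,\qquad G_e:=B^\top\diag\{\Var(e\mid X\in\cX_i)\}B.
\]
Finally, put $\hat A:=\hat\E[\phi\psi^\top]$, $\hat a:=\hat\E[\phi V]$, $\hat b:=\hat\E[\phi e]$ and $\hat D:=\diag(\hat v_i\hat p_i/p_i)$.

\begin{lemma}\label{lem.dual}
Suppose $\hat A$ has rank $l$ and $\hat D$ is positive definite. Let the columns of $\hat B$ be any basis of $\ker(\hat A^\top)$. Then, whatever the weights $\hat v_i$, the statistic in Eq.~\eqref{eq.T} equals
\begin{equation}\label{eq.dual}
n\min_\gamma\|\hat D^{-1/2}(\hat a-\hat A\gamma)\|^2=S^\top(\hat B^\top\hat D\hat B)^{-1}S,\qquad S:=\sqrt n\,\hat B^\top\hat b\in\mathbb{R}^r .
\end{equation}
\end{lemma}

The proof is in Appx.~\ref{app.dual}. To see what the lemma predicts, replace $\hat B$ by $B$. The mean of $S$ then has length $\sqrt n\,d$, and its covariance is close to $G_e$. The weights in Eq.~\eqref{eq.T} normalize $S$ by $G_V$. The next condition justifies this replacement when the discretization changes with $n$.

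\begin{assumption}[Regularity]\label{asm.reg}
We have $\eta:=l/(s\sqrt n)\to0$. Moreover, there is $c>0$ such that, for all large $n$ and all $i,j$,
\[
p_i,\pi_j\ge c/l,\qquad |h|\le1/c,\qquad \Var(V\mid X\in\cX_i)\ge c,\qquad\Var(e\mid X\in\cX_i)\ge c .
\]
\end{assumption}

For a fixed admissible discretization, this only asks that the variances be positive. Sect.~\ref{sec.counter} has a model in which it holds whenever $l\to\infty$ and $l=o(n^{1/6})$.

\subsection{Hypothesis test}\label{sec.test}

Lem.~\ref{lem.dual} suggests using the weights of \citet{hansen1982}. First solve the minimization in Eq.~\eqref{eq.T} with all $\hat v_i=1$, and let $\hat h$ be the step function whose values are the minimizing $\theta_j$. Then let $J_{n,l}$ be the statistic in Eq.~\eqref{eq.T} with $\hat v_i$ equal to the empirical variance of $V-\hat h(W)$ within $\cX_i$.

\begin{theorem}\label{thm.criterion}
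Take a sequence of admissible discretizations satisfying Asm.~\ref{asm.reg}, with $l$ bounded or not. As $n\to\infty$:
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item $T_{n,l}\to\chi_r^2$ in distribution if and only if $nd^2\to0$ and $\|G_e-G_V\|\to0$.
\item $J_{n,l}\to\chi_r^2$ in distribution if and only if $nd^2\to0$.
\item $P(T_{n,l}>z_{1-\alpha})\to1$ if and only if $nd^2\to\infty$. The same holds for $J_{n,l}$.
\end{enumerate}
\end{theorem}

The proof is in Appx.~\ref{app.criterion}. It does not need $X$ and $W$ to be atomless.

\begin{remark}
The null hypothesis enters through $d$. Under $\mathbb{H}_0$, Eq.~\eqref{eq.d} and Jensen's inequality give $d\le\|\E[V\mid U]-\E[k(W)\mid U]\|$ for every step function $k$. Suppose, for example, that $U$ takes $l$ values. Admissibility makes $k\mapsto\E[k(W)\mid U]$ injective, hence onto, so $d=0$. Under Asm.~\ref{asm.reg}, $J_{n,l}$ then has asymptotic level $\alpha$.
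\end{remark}

\begin{remark}
The two conditions in (i) match the two uses of Slutsky's theorem in Appx.~E.2 of \citet{liu2024}. The first use drops a term in $\sqrt n(\hat Q-Q)$, which is what turns $G_V$ into $G_e$. The second passes from $d\to0$ to $\sqrt n\,d\to0$. The term in $\sqrt n(\hat Q-Q)$ is also absent from the covariance in Thm.~2 of \citet{miao2018} (arXiv version), which asks only that $\hat Q$ be consistent.
\end{remark}

With Prop.~\ref{prop.bins}, we recover both original conclusions for suitably chosen bins.

\begin{theorem}\label{thm.exist}
Suppose the condition on $W$ in (C) holds.
\begin{enumerate}[label=(\roman*),noitemsep,topsep=2pt]
\item If $0<\E V<1$, then for each $l$ there is an admissible discretization with $T_{n,l}\to\chi_r^2$ in distribution, and hence $P(T_{n,l}>z_{1-\alpha})\to\alpha$.
\item If (N) holds, then for each $l$ there are a half-line $\tY$ and an admissible discretization with $P(T_{n,l}>z_{1-\alpha})\to1$.
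\end{enumerate}
These limits hold for each fixed $l$ as $n\to\infty$. They also hold as $n,l\to\infty$ with $n\ge n_0(l)$, for a suitable function $n_0$. In (i), it suffices that $l/(s\sqrt n)\to0$.
\end{theorem}

The proof is in Appx.~\ref{app.exist}. The condition $0<\E V<1$ is needed for the weights in Eq.~\eqref{eq.T} to be nonzero. Note that Thm.~\ref{thm.exist} does not supply a test. Its bins depend on the unknown distribution and differ between the two parts. In (i) they need not be intervals, and $\mathbb{H}_0$ is not used. The next section shows that dependence on the distribution cannot be removed.

\section{Counterexamples}\label{sec.counter}

In this section, we examine the two claims in three models that share the law of $(U,X,W)$.

\textbf{Data generation.} Let $U,N_X,N_W$ be independent, with $U$ uniform on $[0,1]$ and both noises of density $2t$ on $[0,1]$. Set
\[
X:=(U+N_X)\bmod1,\qquad W:=(U+N_W)\bmod1 .
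\]
Draw $V\in\{0,1\}$ with $P(V=1\mid U,X,W)$ equal to
\[
\text{(I)}\quad\one\{W\ge1/2\},\qquad\qquad\text{(II)}\quad(2U-1)^2,\qquad\qquad\text{(III)}\quad U .
\]
Let $Y:=V+N_Y$, where $N_Y$ is uniform on $[0,1)$ and independent of everything else, and take $\tY=[1,2)$. In Models II and III, the variables $X,Y,W$ are mutually independent given the confounder $U$. In Model I, $Y$ depends on $W$, which \citet{liu2024} permit since they require only $X\ind W\mid U$.

\begin{theorem}\label{thm.counter}
All three models satisfy $X\ind W\mid U$, (C), (S), (T) and $\mathbb{H}_0$. Cut $W$ into $l$ equal intervals.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=2pt]
\item In Model I, let $l$ be even. For every $n$ and every choice of bins of $X$, even one based on the data, $T_{n,l}=0$ whenever it is finite.
\item In Model II, cut $X$ into the same $l$ intervals and split the last into $r+1$ equal parts. This discretization is admissible, and the following hold.
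\begin{enumerate}[label=(\alph*),noitemsep]
\item If $l$ is fixed, or if $l\to\infty$ with $l^7/n\to0$, then $P(T_{n,l}>z_{1-\alpha})\to1$.
\item If $l^7/n\to\infty$ and $l^6/n\to0$, then $J_{n,l}\to\chi_r^2$ in distribution, whereas
\[
\liminf P(T_{n,l}>z_{1-\alpha})\ge P(2\chi_r^2>z_{1-\alpha})>\alpha .
\]
\end{enumerate}
\item Model III also satisfies (N). Moreover, another model with the same law of $(X,Y,W)$ satisfies $X\ind W\mid U$, (C), (S), (T) and (N), and violates $\mathbb{H}_0$.
\end{enumerate}
\end{theorem}

The proof is in Appx.~\ref{app.counter}.

\textbf{Results analysis.} Part (i) refutes the level claim however the bins of $X$ are chosen and however fast $l$ grows through even values. Part (ii)(a) shows that the type I error can tend to one. It covers the iterated limit and the recommended choice $l=\lfloor\log n\rfloor$. In (ii)(b) the discretization error is negligible, so the excess rejection is due to the weights, and reweighting removes it. Finally, any test has the same rejection probability in the two models of (iii). This probability cannot tend to both $\alpha$ and $1$, so no test satisfies both claims.

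\section{Conclusions and Discussions}

The discretized proxy statistic is a quadratic form in $r$ coordinates, and this gives a short derivation of its limit. Under Asm.~\ref{asm.reg}, the limit is $\chi_r^2$ exactly when the discretization error is $o(n^{-1/2})$ and the weights match the residual variance in those coordinates. Completeness guarantees that bins with both properties exist. The hypotheses of \citet{liu2024} do not guarantee either property for given bins.

\textbf{Limitations and future work.} The conditions $nd^2\to0$ and $l/(s\sqrt n)\to0$ pull $l$ in opposite directions. Model II shows that they can hold together with $d>0$, but we give no rule for choosing $l$ from the data. By Thm.~\ref{thm.counter}(iii), a rule that achieves both claims would need further assumptions. We also do not claim that the growth condition in Asm.~\ref{asm.reg} is the weakest possible.

\appendix

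\section{Discretization under completeness}\label{app.bins}

\subsection{Proof of Prop.~\ref{prop.bins}(i): Bins with no error}

We use the following theorem of \citet{dww1951}. \emph{Let $\nu_1,\dots,\nu_t$ be finite atomless measures on a measurable space, and let $\vartheta_1,\dots,\vartheta_m\ge0$ be measurable functions with sum $1$. Then there is a measurable partition $\{\cX_i\}_{i\le m}$ with $\nu_j(\cX_i)=\int\vartheta_i\,d\nu_j$ for all $i,j$.}

\begin{proof}
Let $\mathcal M$ be the span of $1$ and $\E[V\mid X]$ in $L^2(\cL_X)$. We choose the bins of $W$ in \textbf{part I} and those of $X$ in \textbf{part II}.

\textbf{Part I.} By completeness, the bounded $k$ with $\E[k(W)\mid X]\in\mathcal M$ form a space $\mathcal K$ of dimension at most two, which contains the constants. Consider two partitions of $W$, cut at the quantiles $j/l$ and $(j+\frac12)/l$ respectively, $1\le j<l$. Adjacent bins of the first meet a common bin of the second with positive probability. So a function that is almost surely a step function for both is constant. Any two nonconstant elements of $\mathcal K$ are affine functions of each other. Hence, for one of the two partitions, every step function in $\mathcal K$ is constant. Fix that partition.

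\textbf{Part II.} For $j\le l$, let $f_j$ be $P(W\in\cW_j\mid X)$ minus its orthogonal projection onto $\mathcal M$. For $l<i\le m$, let $f_i:=0$. These functions are bounded and sum to zero. So for small $\epsilon>0$ the functions $\vartheta_i:=1/m+\epsilon f_i$ are nonnegative and sum to $1$. Apply the theorem above to the measures $P(X\in\cdot\,,V=1)$ and $P(X\in\cdot\,,W\in\cW_j)$, $j\le l$. It gives bins with
\[
\E[\one\{X\in\cX_i\}Z]=\E[Z]/m+\epsilon\,\E[f_i(X)Z]
\]
whenever $Z$ is $V$ or a step function of $W$. Since $f_i\perp\mathcal M$, we get $p_i=1/m$ and $q_i=\E V$.

To check the rank, let $Q^\top\theta=0$ and put $k:=\sum_j\theta_j\one_{\cW_j}$. The display vanishes for $Z=k(W)$ and all $i$. The case $i=m$ gives $\E k(W)=0$, and the other cases then give $\E[f_j(X)k(W)]=0$. Now $f:=\sum_j\theta_jf_j$ is the component of $\E[k(W)\mid X]$ orthogonal to $\mathcal M$, so $\E[f(X)^2]=\E[f(X)k(W)]=0$. Thus $k\in\mathcal K$, and $k$ is constant by part I. Its mean is zero, so $\theta=0$.
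\end{proof}

\subsection{Proof of Prop.~\ref{prop.bins}(ii): Bins with positive error}

\begin{proof}
The vectors $\E[\one\{X\le x\}\psi]$, $-\infty<x\le\infty$, span $\mathbb{R}^l$. Indeed, a vector $\gamma$ orthogonal to all of them has $\E[\gamma^\top\psi\mid X]=0$, so $\gamma=0$ by completeness. The vector at $x=\infty$ is nonzero, so we can choose $x_1<\dots<x_l=\infty$ that give a basis. For almost every $y$ there is then a unique step function $H(y,\cdot)$ with
\[
\E[\one\{X\le x_i\}H(y,W)]=\E[\one\{X\le x_i\}\,p(y|X)],\qquad i\le l .
\]
Its values are linear in the right-hand sides, so they are integrable in $y$.

By (N), the integrable function $p(y|x)-\E[H(y,W)\mid X=x]$ is not zero almost everywhere for $\cL_X\otimes dy$. Its integral over some quadrant $\{x\le x^*,\,y\le y^*\}$ is therefore nonzero. Take $\tY:=(-\infty,y^*]$. The equation
\[
\E[\one\{X\le x\}(V-k(W))]=0
\]
holds at $x_1,\dots,x_l$ for exactly one step function, namely $k=\int_{-\infty}^{y^*}H(y,\cdot)\,dy$, and for this $k$ it fails at $x^*$. Hence the square matrix with rows $\E[\one\{X\le x\}(\psi^\top,V)]$, $x\in\{x_1,\dots,x_l,x^*\}$, is invertible.

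Order these points and subtract consecutive rows. The $l+1$ intervals they define have positive probability, and the corresponding matrix $[A\ \ a]$ has rank $l+1$. Since $X$ is atomless, we can subdivide them into $m$ intervals of positive probability, and this keeps the rank. So $Q$ has rank $l$ and $q\notin\im(Q^\top)$.
\end{proof}

\section{Hypothesis-testing procedure}

\subsection{Proof of Lem.~\ref{lem.dual}: Reduction to $r$ dimensions}\label{app.dual}

\begin{proof}
With $\gamma_j=\sqrt{\pi_j}\,\theta_j$, we have $(\hat a-\hat A\gamma)_i=\hat p_i\,p_i^{-1/2}(\hat q_i-(\hat Q^\top\theta)_i)$. This gives the left side of Eq.~\eqref{eq.dual}. The minimum there is the squared length of the projection of $\hat D^{-1/2}\hat a$ onto the orthogonal complement of $\im(\hat D^{-1/2}\hat A)$. The columns of $\hat D^{1/2}\hat B$ are a basis of that complement, so the minimum is $\hat a^\top\hat B(\hat B^\top\hat D\hat B)^{-1}\hat B^\top\hat a$. Finally, $\hat B^\top\hat a=\hat B^\top(\hat a-\hat A\beta)=\hat B^\top\hat b$.
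\end{proof}

\subsection{Proof of Thm.~\ref{thm.criterion}: Asymptotic level and power}\label{app.criterion}

\begin{proof}
Put $\mu:=\sqrt n\,B^\top b$, so that $\|\mu\|=\sqrt n\,d$. In \textbf{part I}, we approximate the terms of Eq.~\eqref{eq.dual}. In \textbf{part II}, we pass to the limit.

\textbf{Part I.} In the Frobenius norm, any random matrix $Z$ satisfies $\E\|\hat\E Z-\E Z\|_F^2\le\E\|Z\|_F^2/n$. We have $\|\phi\|^2,\|\psi\|^2\le l/c$ and $|e|\le1+1/c$. Also $A^\top B=0$, and $\E\|B^\top\phi\|^2=r$ because $\E[\phi\phi^\top]=I$. Therefore
\begin{equation}\label{eq.bounds}
\|\hat A-A\|=O_p(l/\sqrt n)=o_p(s),\qquad\|\hat A^\top B\|=O_p(\sqrt{l/n}),\qquad\|\hat b-b\|=O_p(\sqrt{l/n}).
\end{equation}
Likewise, $Z_n:=\sqrt n\,B^\top(\hat b-b)=O_p(1)$. The last bound in Eq.~\eqref{eq.bounds} gives
\[
\rho:=\sqrt l\,\|\hat b\|/s\le\eta\|\mu\|+O_p(\eta)=o_p(1+\|\mu\|).
\]
With probability tending to one, the smallest singular value of $\hat A$ is at least $s/2$. Let $\hat B:=B-(\hat A^+)^\top\hat A^\top B$, the projection of $B$ onto $\ker(\hat A^\top)$. By Eq.~\eqref{eq.bounds}, $\|\hat B-B\|=O_p(\sqrt{l/n}/s)=o_p(1)$. So the columns of $\hat B$ are a basis of that kernel with probability tending to one, and
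\begin{equation}\label{eq.S}
S=\mu+Z_n+\sqrt n\,(\hat B-B)^\top\hat b=\mu+Z_n+O_p(\rho).
\end{equation}

For the weights, apply the same variance bound to the vector $(\phi_i^2Z)_{i\le m}$, with $Z\in\{1,V,e,e^2\}$. Since $s\le1$, it gives
\[
\max_i\big|\hat\E[\phi_i^2Z]-\E[Z\mid X\in\cX_i]\big|=O_p(l/\sqrt n)=o_p(1).
\]
Thus $\hat p_i/p_i=1+o_p(1)$, and the empirical variances of $V$ and $e$ in bin $i$ are within $o_p(1)$ of the true ones, uniformly in $i$.

The first-step fit for $J_{n,l}$ is $\hat h(W)=\hat\beta^\top\psi$, where $\hat\beta-\beta=(R\hat A)^+R\hat b$ and $R:=\diag(\sqrt{p_i/\hat p_i})$. Hence $\sup|\hat h-h|\le\sqrt{l/c}\,\|\hat\beta-\beta\|=O_p(\rho)$. So replacing $e$ by $V-\hat h(W)$ changes the empirical standard deviations by $O_p(\rho)$, uniformly in $i$.

\textbf{Part II.} The eigenvalues of $G_V$ and $G_e$ stay in a compact subset of $(0,\infty)$. Every subsequence therefore has a further subsequence of one of two kinds.

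\emph{Case 1: $\|\mu\|\to\infty$.} By Eq.~\eqref{eq.S}, $\|S\|=\|\mu\|(1+o_p(1))$. For both statistics, $\|\hat B^\top\hat D\hat B\|=o_p(\|\mu\|^2)$. By Lem.~\ref{lem.dual}, both tend to infinity in probability.

\emph{Case 2: $\mu\to\mu_0$, $G_V\to\Gamma_V$ and $G_e\to\Gamma_e$.} Now $\rho=o_p(1)$. So $\hat D$ is positive definite with probability tending to one, and $\hat B^\top\hat D\hat B$ converges in probability to $\Gamma_V$ for $T_{n,l}$ and to $\Gamma_e$ for $J_{n,l}$. The vector $Z_n$ is a sum of $n$ independent centered terms, each bounded by $O(\sqrt{l/n})=o(1)$. Its covariance is
\[
G_e+B^\top\{\diag(b_i^2/p_i)-bb^\top\}B=G_e+O(ld^2)\to\Gamma_e .
\]
By Lindeberg's theorem, Eq.~\eqref{eq.S} and Lem.~\ref{lem.dual}, we have in distribution
\begin{equation}\label{eq.limit}
T_{n,l}\to\xi^\top\Gamma_V^{-1}\xi,\qquad J_{n,l}\to\xi^\top\Gamma_e^{-1}\xi,\qquad\xi\sim N(\mu_0,\Gamma_e).
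\end{equation}

Both limits give positive probability to $[0,z_{1-\alpha})$, so the two cases prove (iii). They also prove the ``if'' parts of (i) and (ii).

For the ``only if'' parts, a $\chi_r^2$ limit rules out Case 1. In Case 2, let $\Gamma$ be $\Gamma_V$ or $\Gamma_e$, and write $\xi^\top\Gamma^{-1}\xi=\sum_{j\le r}\omega_j(\zeta_j+\nu_j)^2$. Here the $\zeta_j$ are independent standard normals, the $\omega_j>0$ are the eigenvalues of $\Gamma_e^{1/2}\Gamma^{-1}\Gamma_e^{1/2}$, and $\|\nu\|=\|\Gamma_e^{-1/2}\mu_0\|$. Equating its cumulants with those of $\chi^2_r$ gives
\[
\sum_{j\le r}\omega_j^t(1+t\nu_j^2)=r,\qquad t=1,2,\dots
\]
As $t\to\infty$, a term tends to $1$ if $\omega_j=1$ and $\nu_j=0$, and otherwise to $0$ or $\infty$. All $r$ terms must therefore be of the first type, which means $\Gamma=\Gamma_e$ and $\mu_0=0$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.exist}: The two claims for chosen bins}\label{app.exist}

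\begin{proof}
For (i), take the bins of Prop.~\ref{prop.bins}(i). Then $h$ is the constant $\E V$, so $d=0$ and $G_e=G_V$. All within-bin variances equal $\E V(1-\E V)$. Hence Asm.~\ref{asm.reg} holds whenever $l/(s\sqrt n)\to0$, and in particular for fixed $l$. Apply Thm.~\ref{thm.criterion}(i).

For (ii), take the bins of Prop.~\ref{prop.bins}(ii), which have $d>0$. For any fixed admissible discretization, the bound $\hat v_i\le1/4$, Eq.~\eqref{eq.dual} and the law of large numbers give
\begin{equation}\label{eq.fixed}
T_{n,l}/n\ge(4+o_p(1))\,\|\hat a-\hat A\hat A^+\hat a\|^2=4d^2+o_p(1).
\end{equation}
So $T_{n,l}\to\infty$ in probability.

For the joint limits, choose $n_0(l)$ so that for all $n\ge n_0(l)$ the Kolmogorov distance to $\chi_r^2$ in (i), and $P(T_{n,l}\le l)$ in (ii), are at most $1/l$.
\end{proof}

\section{Counterexamples}\label{app.counter}

\subsection{Details of the models}

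We regard functions on $[0,1)$ as $1$-periodic and put $\varphi_j(t):=\exp(2\pi\mathrm{i}jt)$. The variables $U,X,W$ are uniform. The operator
\[
Lk(u):=\E[k(W)\mid U=u]=\int_0^1k(u+t)\,2t\,dt
\]
fixes $\varphi_0$ and sends $\varphi_j$ to $\varphi_j/(\pi\mathrm{i}j)$ for $j\ne0$. Its adjoint is $L^*g=\E[g(U)\mid X=\cdot\,]$. Thus $Kk:=\E[k(W)\mid X=\cdot\,]=L^*Lk$ satisfies
\[
K\varphi_j=\lambda_j\varphi_j,\qquad\lambda_0=1,\qquad\lambda_j=(\pi j)^{-2}\quad(j\ne0).
\]
No multiplier vanishes, so $L^*$ and $K$ are injective on $L^1$. This proves (C). We also get
\begin{equation}\label{eq.density}
p(w|x)=\sum_j\lambda_j\varphi_j(w-x)\ge1-\sum_{j\ne0}(\pi j)^{-2}=\tfrac23 .
\end{equation}

Condition (T) holds because $U$ is bounded. The noise density has variation $4$ on the circle, so $\cL_{W|U=u}$, $\cL_{X|U=u}$ and $\cL_{U|X=x}$ are $2$-Lipschitz in TV. The last of these is an additional hypothesis in Lem.~4.13 of \citet{liu2024}. In each model $P(V=1\mid U=u)$ is Lipschitz on $[0,1]$, which gives (S). Finally, $X\ind(W,Y)\mid U$ by construction.

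\subsection{Proof of Thm.~\ref{thm.counter}(i): A vanishing statistic}

\begin{proof}
For even $l$, the event $\{V=1\}$ is a union of bins of $W$. So $\hat q=\hat Q^\top\theta$ with $\theta_j=\one\{j>l/2\}$, and the minimum in Eq.~\eqref{eq.T} is zero.
\end{proof}

\subsection{Proof of Thm.~\ref{thm.counter}(ii): Excess type I error}

\begin{proof}
We bound $s$ in \textbf{part I}, $d$ in \textbf{part II}, and the variances in \textbf{part III}. Constants may depend on $r$.

We have $\E[W\mid U=u]=u+\frac23-P(N_W\ge1-u)=u^2-u+\frac23$. So $h_0(w):=4w-\frac53$, $0\le w<1$, satisfies $Lh_0(u)=(2u-1)^2$, and $\E[V\mid X]=Kh_0(X)$. Let $\Pi$ and $\Pi'$ be the orthogonal projections that average over the bins of $W$ and of $X$, so that $\Pi\Pi'=\Pi$. In orthonormal coordinates, $A$ is the restriction of $\Pi'K$ to step functions, and $a$ is $\Pi'Kh_0$.

\textbf{Part I.} With $\kappa:=4/\pi^2$, we claim that every step function $k$ satisfies
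\begin{equation}\label{eq.stable}
\|\Pi Kk\|\ge\kappa\|Kk\|,\qquad\|\Pi Kk\|\ge\kappa^2l^{-2}\|k\| .
\end{equation}
Both $\Pi$ and $K$ commute with translation by $1/l$. So they preserve its mutually orthogonal eigenspaces
\[
E_j:=\overline{\operatorname{span}}\{\varphi_{j'}:j'\equiv j\bmod l\},\qquad-l/2<j\le l/2 .
\]
The functions $k_j:=\Pi\varphi_j\in E_j$ satisfy
\[
\langle k_j,\varphi_j\rangle=\|k_j\|^2=\Big(\frac{\sin(\pi j/l)}{\pi j/l}\Big)^2\ge\kappa,
\]
with value $1$ at $j=0$. They therefore form a basis of the complex step functions, and by orthogonality it suffices to prove Eq.~\eqref{eq.stable} for each $k_j$. All multipliers of $K$ are positive, so
\[
\|\Pi Kk_j\|\,\|k_j\|\ge\langle Kk_j,k_j\rangle\ge\lambda_j|\langle k_j,\varphi_j\rangle|^2\ge\kappa\lambda_j\|k_j\|^2 .
\]
The largest multiplier on $E_j$ is $\lambda_j$, so $\lambda_j\|k_j\|\ge\|Kk_j\|$. Also $\lambda_j\ge\kappa l^{-2}$. This proves Eq.~\eqref{eq.stable}. In particular $s\ge\kappa^2l^{-2}$, and the discretization is admissible.

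\textbf{Part II.} Let $\bar h:=h_0-\frac13$, which has mean zero. Then $(h_0-\Pi h_0)(w)=l^{-1}\bar h(lw)$. Since $\lambda_{lj}=l^{-2}\lambda_j$ for $j\ne0$,
\[
K(h_0-\Pi h_0)(x)=l^{-3}F(lx),\qquad F(x):=K\bar h(x)=-4\sum_{j\ge1}\frac{\sin(2\pi jx)}{(\pi j)^3}.
\]
Termwise integration gives $\int_0^1F=0$ and $\int_0^tF<0$ for $0<t<1$. Hence $\delta:=\Pi'K(h_0-\Pi h_0)$ vanishes outside the split interval, $\Pi\delta=0$, and $\|\delta\|=c_rl^{-7/2}$ for some $c_r>0$ not depending on $l$.

Put $k:=h-\Pi h_0$, so that $d=\|\delta-\Pi'Kk\|$. By the minimality of $h$, $d\le\|\delta\|$. Applying $\Pi$ and using Eq.~\eqref{eq.stable},
\[
d\ge\|\Pi Kk\|\ge\kappa\|Kk\|\ge\kappa(\|\delta\|-d).
\]
So $d\asymp l^{-7/2}$. The second inequality in Eq.~\eqref{eq.stable} gives $\sup|k|\le\sqrt l\,\|k\|\le\kappa^{-2}l^{5/2}d=O(1/l)$. Therefore $h\to h_0$ uniformly as $l\to\infty$.

\textbf{Part III.} We have $\E[V\mid X]=\frac13+F(X)$ and $|F|\le4\pi^{-3}\sum_{j\geq1} j^{-3}<\frac16$. So $\Var(V\mid X\in\cX_i)\in[\frac5{36},\frac14]$. By Eq.~\eqref{eq.density}, $\Var(h_0(W)\mid X\in\cX_i)\ge\frac23\cdot\frac{16}{12}=\frac89$. Conditioning on $(U,X,V)$ and using $0\le Lh_0\le1$, we obtain
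\begin{align*}
\Var(V-h_0(W)\mid X\in\cX_i)&\ge\E[\Var(h_0(W)\mid U)\mid X\in\cX_i]\\
&=\Var(h_0(W)\mid X\in\cX_i)-\Var(Lh_0(U)\mid X\in\cX_i)\ge\tfrac89-\tfrac14>\tfrac12 .
\end{align*}
For large $l$ it follows that $\Var(e\mid X\in\cX_i)\ge\frac12$ for all $i$, and so $G_e\succeq2G_V$.

Since $\eta=O(l^3/\sqrt n)$, Asm.~\ref{asm.reg} holds whenever $l\to\infty$ and $l^6/n\to0$. Moreover, $nd^2\asymp n/l^7$. Statement (a) now follows from Thm.~\ref{thm.criterion}(iii) for growing $l$, and from Eq.~\eqref{eq.fixed} for fixed $l$. In both cases $T_{n,l}$ is finite with probability tending to one, so the convention for undefined statistics plays no role.

In (b) we have $nd^2\to0$, so Thm.~\ref{thm.criterion}(ii) applies to $J_{n,l}$. By Eq.~\eqref{eq.limit}, every subsequence has a further one along which $T_{n,l}$ converges in distribution to $\xi^\top\Gamma_V^{-1}\xi\ge2\,\xi^\top\Gamma_e^{-1}\xi$. The right side has the law of $2\chi_r^2$, which gives the stated bound.
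\end{proof}

\subsection{Proof of Thm.~\ref{thm.counter}(iii): The two claims are incompatible}

\begin{proof}
We first show that in Model III
\begin{equation}\label{eq.nosol}
\text{no integrable $k$ satisfies }\E[V\mid X]=Kk(X).
\end{equation}
Otherwise, the injectivity of $L^*$ would give $Lk(u)=u$ for almost every $u\in[0,1)$. But $Lk$ is the convolution on the circle of an integrable function with a bounded one. It is therefore continuous and periodic, which is a contradiction.

For $y\in[1,2)$ we have $p(y|x)=\E[V\mid X=x]$. By Eq.~\eqref{eq.density}, the integral in (N) is finite only if $H(y,\cdot)$ is integrable. So Eq.~\eqref{eq.nosol} gives (N).

For the second model, keep $(U,X,W)$, put $\tau(X,W):=\E[U\mid X,W]$, and draw $V$ with $P(V=1\mid U,X,W)=\tau(X,W)$. Again let $Y:=V+N_Y$. The laws of $(U,X,W)$ and $(X,Y,W)$ are unchanged, so $X\ind W\mid U$, (C), (T), (N) and Eq.~\eqref{eq.nosol} still hold. Condition (S) holds because $\cL_{(X,W)|U=u}$ is $4$-Lipschitz in TV and $Y$ is drawn from $(X,W)$ by a fixed kernel.

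In this model, $P(V=1\mid X=x,U=u)=L[\tau(x,\cdot)](u)$. Under $\mathbb{H}_0$ this would equal $g(u):=P(V=1\mid U=u)$ for Lebesgue-almost every $(x,u)$, since $(X,U)$ has an almost everywhere positive density. By Fubini's theorem, $g=Lk$ almost everywhere, with $k=\tau(x,\cdot)$ for some $x$. Then $\E[V\mid X]=L^*g(X)=Kk(X)$, which contradicts Eq.~\eqref{eq.nosol}. Hence $\mathbb{H}_0$ fails.
\end{proof}

\end{document}
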